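# SEPARATION BEYOND THE SUBSPACE INCOHERENCE BOUND: ALGORITHMS AND LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sum of vectors from $k$ out of $m$ subspaces can be separated in polynomial time if $k<\frac12(1+1/\mu)$, where $\mu$ is the mutual subspace incoherence. In this paper, we show that for larger $k$ and subspaces of unrestricted dimension, the worst-case cost is governed by the excess $\kappa=\max\{0,k-1/\mu\}$. For every fixed $\delta>0$, we list all supports of size at most $k$ in time $m^{(1+\delta)\kappa}$ times a quasi-polynomial in the input length. The list still contains the true support when the noise is a sufficiently small constant fraction of the weakest component. Conversely, for subspaces of large dimension, there can be $m^{(1-o(1))\kappa}$ supports. Deciding whether one exists is NP-hard already for $\kappa\le\mu^{-\gamma}$, for any fixed $\gamma>0$. Under the Strong Exponential Time Hypothesis, the coefficient of $\kappa$ cannot be reduced below one for the decision problem either.

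***Index Terms*—** subspace sparse, subspace incoherence, spark, list recovery, computational complexity.

## 1. INTRODUCTION

Many signals are mixtures of a few sources, each confined to a known subspace. Given subspaces $S_1,\dots,S_m\subseteq\mathbb R^d$, we observe

$$y=\sum_{i\in\Lambda}y_i,\qquad y_i\in S_i,\quad|\Lambda|\le k, \tag{1}$$

and wish to find the support $\Lambda$. Exhaustive search examines about $m^k$ candidates. Ganesh, Zhou and Ma [1] showed that a greedy method, Subspace Matching Pursuit (SMP), and a convex program both succeed when

$$k<\tfrac12\,(1+1/\mu). \tag{2}$$

Here $\mu$ is the cosine of the smallest angle between two of the subspaces. Condition (2) is the classical one for vectors [2, 3], and related block conditions appear in [4].

Condition (2) is sharp for uniqueness [5], but that does not settle what can be computed when it fails. Abo Khamis et al. [6] proposed listing all sparse representations, gave combinatorial bounds, and asked for algorithms. Dragotti and Lu [7] gave one for spikes and sinusoids. For general vector dictionaries, Herzet et al. [8] showed that greedy recovery succeeds once more than $2k-1-1/\mu$ correct atoms are known. Guessing these atoms is no better than exhaustive search at $k=1/\mu$. On the negative side, the problem is NP-hard without incoherence [9]. Çivril [10] proved NP-hardness for every constant $\mu$, and hardness of approximation for $\mu=k^{-1+\varepsilon}$ under the Unique Games Conjecture. These hardness results have $k\mu$ large.

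In this paper, we show that when dimensions are unrestricted, incoherence $\mu$ removes $1/\mu$ subspaces from the exhaustive search, and in the worst case essentially no more. Let

$$\kappa\doteq\max\{0,\;k-1/\mu\}.$$

Theorem 1 lists all supports in time $m^{(1+\delta)\kappa}$ times a quasi-polynomial factor. In particular, separation is quasi-polynomial throughout the range $k<1+1/\mu$, in which any $k$ of the subspaces are independent [1, Lemma 1]. Theorem 2 embeds an arbitrary problem of sparsity $\kappa$ into one with incoherence $1/q$ and sparsity $q+\kappa$, using subspaces of large dimension. Theorems 3 and 4 deduce matching lower bounds: an unconditional one for listing, and a conditional one for deciding.

## 2. SUBSPACE INCOHERENCE UNDER PROJECTION

Following [1], the *incoherence* of a family of subspaces is the maximum of $|\langle u,v\rangle|$ over unit vectors $u\in S_i$, $v\in S_j$ with $i\ne j$. Its *spark* is the least number of nonzero vectors, taken from distinct subspaces, that sum to zero.

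Projecting out $q$ subspaces reduces the reciprocal of the incoherence by at most $q$. For vectors, this bound appears in [8].

**Lemma 1.** Let $S_1,\dots,S_m$ have incoherence at most $1/\nu$, and let $K\subseteq[m]$ have size $q\le\nu-1$. Let $P$ be the orthogonal projection onto $(\sum_{i\in K}S_i)^\perp$. Then $\|Pu\|^2\ge\frac12\|u\|^2$ for $u\in S_j$, $j\notin K$. Moreover, the subspaces $PS_j$, $j\notin K$, have incoherence at most $1/(\nu-q)$.

*Proof.* Let $u\in S_j$ be a unit vector with $j\notin K$, and let $z=\sum_{i\in K}z_i$ with $z_i\in S_i$. Incoherence and the Cauchy–Schwarz inequality give

$$\|z\|^2\ge\Big(1-\frac{q-1}{\nu}\Big)\sum_{i\in K}\|z_i\|^2,\qquad \langle u,z\rangle^2\le\frac q{\nu^2}\sum_{i\in K}\|z_i\|^2 .$$

Hence $\|(I-P)u\|^2\le\alpha\doteq q/\big(\nu(\nu-q+1)\big)$, and

$$\|Pu\|^2\ge1-\alpha=\frac{(\nu+1)(\nu-q)}{\nu(\nu-q+1)}\ge\frac12 .$$

For a unit vector $v\in S_l$ with $l\notin K\cup\{j\}$, we have

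$$|\langle Pu,Pv\rangle|\le\frac1\nu+\alpha=\frac{\nu+1}{\nu(\nu-q+1)}=\frac{1-\alpha}{\nu-q}.$$

Dividing by $\|Pu\|\,\|Pv\|\ge1-\alpha$ completes the proof. □

**Notation:** The input consists of rational bases of $m\ge2$ nonzero subspaces, a rational vector $y$, an integer $1\le k\le m$, and a rational upper bound $\mu\in(0,1]$ on the incoherence. Its total bit length, including any accuracy parameter, is $L$. We write $\ell\doteq\log_2(md)$, and $\pi_j$ for the orthogonal projection onto $S_j$. Vector norms are Euclidean.

A nonempty set $\Lambda$ is a *$\beta$-support* of $y$ if

$$y=\sum_{i\in\Lambda}y_i+n,\qquad 0\ne y_i\in S_i,\qquad \|n\|\le\beta\min_{i\in\Lambda}\|y_i\|. \tag{3}$$

A $0$-support is called *exact*. The spark is thus the smallest size of an exact support of $y=0$.

## 3. BRANCHING SUBSPACE PURSUIT

Our algorithm rests on a dichotomy. Either the selection rule of SMP is correct, or many components are comparable to the largest one. In the second case, many indices can be guessed together at low cost. The following lemma is proved in Section 4.

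**Lemma 2.** Suppose we are given at most $m$ subspaces of $\mathbb R^d$ with incoherence at most $1/\nu$, where $\nu\ge1$, a vector $y$, and an integer $1\le k\le m$. Put $\theta\doteq\max\{1,k/\nu\}$. In time $m^{O(\theta^8\ell)}$ times a polynomial in the input length, one can compute a family $\mathcal Z$ of $m^{O(\theta^8\ell)}$ index sets, each of size $\lceil\nu/6\rceil$, with the following property. Whenever

$$y=\sum_{i\in\Lambda}y_i+n,\quad y_i\in S_i,\quad|\Lambda|\le k,\quad M\doteq\max_{i\in\Lambda}\|y_i\|>0,\quad\|n\|\le\frac M{60\theta},$$

at least one of the following holds:

(a) every index $j$ maximizing $\|\pi_jy\|$ lies in $\Lambda$;

(b) some $Z\in\mathcal Z$ is contained in $\Lambda$.

We apply the lemma repeatedly, projecting out the subspaces already selected. Each selection lowers both the remaining sparsity and the bound on the reciprocal incoherence by one, so their difference is unchanged.

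---

**Algorithm 1** Branching Subspace Pursuit (BSP).

**Input:** Subspaces $S_1,\dots,S_m$, a vector $y$, and parameters $k,\mu,\delta$.

Call SEARCH$(\emptyset)$, where SEARCH$(K)$ is the following procedure.

1. Add $K$ to the list. Set $k_K=k-|K|$ and $\nu_K=1/\mu-|K|$. If $k_K=0$, return.
2. If $\nu_K<\max\{1,\delta\kappa\}$, add all supersets of $K$ of size at most $k$ to the list, and return.
3. Let $P$ be the orthogonal projection onto $(\sum_{i\in K}S_i)^\perp$.
4. *Greedy step.* Choose $j\notin K$ maximizing the norm of the projection of $Py$ onto $PS_j$. Call SEARCH$(K\cup\{j\})$.
5. *Branching step.* If $\lceil\nu_K/6\rceil\le k_K$, compute the family $\mathcal Z$ of Lemma 2 for $(PS_j)_{j\notin K}$, $Py$, $\nu_K$ and $k_K$. Call SEARCH$(K\cup Z)$ for every $Z\in\mathcal Z$.

**Output:** The list.

---

**Theorem 1.** Let $0<\delta\le1$ be rational. The output of BSP contains every $(\delta/200)$-support of $y$ of size at most $k$. The running time is at most

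$$L^{O(1)}\;m^{\,(1+\delta)\kappa\,+\,O\left((\delta^{-8}+\log 2k)\,\ell\right)}, \tag{4}$$

where the implied constants are absolute.

*Proof.* Every call satisfies $k_K\le\nu_K+\kappa$. If it reaches step 3, then $\nu_K\ge\max\{1,\delta\kappa\}$. Lemma 1 then shows that the projected subspaces are nonzero and have incoherence at most $1/\nu_K$. Furthermore,

$$\theta_K\doteq\max\{1,k_K/\nu_K\}\le1+\kappa/\nu_K\le2/\delta. \tag{5}$$

We first prove correctness. Let $\Lambda$ satisfy (3) with $\beta=\delta/200$ and $|\Lambda|\le k$. Consider a call with $K\subseteq\Lambda$. If $K=\Lambda$, or if step 2 applies, then $\Lambda$ is listed. Otherwise

$$Py=\sum_{i\in\Lambda\setminus K}Py_i+Pn .$$

By Lemma 1, $M\doteq\max_{i\in\Lambda\setminus K}\|Py_i\|\ge\min_{i\in\Lambda}\|y_i\|/\sqrt2>0$. Hence, by (5),

$$\|Pn\|\le\frac{\sqrt2\,\delta M}{200}\le\frac{M}{60\,\theta_K},$$

and Lemma 2 applies. In case (a), the greedy step adds an element of $\Lambda\setminus K$. In case (b), we have $\lceil\nu_K/6\rceil\le k_K$, and one of the branches adds a nonempty subset of $\Lambda\setminus K$. Starting from $K=\emptyset$, induction shows that $\Lambda$ is listed.

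We now count the calls. Along a path of the recursion, let $\nu_1>\dots>\nu_a$ be the values of $\nu_K$ at which the path takes a branching step. Then

$$\nu_1\le6k,\qquad\nu_{i+1}\le\tfrac56\nu_i,\qquad\nu_a\ge\max\{1,\delta\kappa\}.$$

Thus $a=O(\log2k)$. By (5), the corresponding values of $\theta_K$ satisfy $\theta_i\le1+\delta^{-1}(5/6)^{a-i}$, so

$$\sum_{i=1}^a\theta_i^8=O(\delta^{-8}+\log2k).$$

Greedy steps are deterministic. A call is therefore specified by its value of $|K|$, the values of $|K|$ at the preceding branching steps, and the member of $\mathcal Z$ chosen at each of them. The first two items have $(k+1)^{O(\log2k)}$ possibilities. Once they are fixed, the last has at most $\prod_i m^{O(\theta_i^8\ell)}$. Hence there are $m^{O((\delta^{-8}+\log2k)\ell)}$ calls.

When step 2 applies, $k_K\le\nu_K+\kappa<(1+\delta)\kappa+1$, so it lists at most $2m^{(1+\delta)\kappa+1}$ sets. The other work in a call takes time $L^{O(1)}m^{O(\delta^{-8}\ell)}$. Indeed, all projections are rational and can be computed directly from the input and $K$, so their bit lengths are polynomial in $L$. Multiplying these bounds gives (4). □

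**Corollary 1.** Within time (4), one can list precisely the exact supports of $y$ of size at most $k$. One can therefore find a sparsest decomposition (1) if any exists, and decide whether the spark is at most $k$. If $k\le1/\mu+\log^2L$, these tasks take time $L^{O(\log^2L)}$.

*Proof.* For each listed nonempty $\Lambda$, the decompositions of $y$ over $\Lambda$ form a possibly empty affine space. A nonempty real affine space is not a finite union of proper affine subspaces. So $\Lambda$ is exact if and only if this space is nonempty and no component $y_i$ vanishes identically on it. Linear algebra decides this. For the spark take $y=0$, and for the last claim take $\delta=1$. □

Choosing $\delta$ within a factor of two of $\min\{1,(\ell/\kappa)^{1/9}\}$, and $\delta=1$ if $\kappa=0$, makes the exponent in (4) at most

$$\kappa+O\big(\kappa^{8/9}\ell^{1/9}+\ell\log2k\big).$$

## 4. SELECTING MANY SUBSPACES AT ONCE

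We will approximate the interference between components using a small sample of them. This is Maurey's empirical method, used for enumeration as in [11]. The sampled components are unknown vectors, and guessing them would take time exponential in their dimension. However, we need only the norms of certain linear images of these vectors, and those can be guessed much more cheaply.

The tool for this is known from online learning of quantum states [12]; see also the covering nets of [13]. We include its short proof.

**Lemma 3.** Let $Q_1,\dots,Q_m$ be rational symmetric $D\times D$ matrices with $0\preceq Q_j\preceq I$, and let $0<\gamma\le1$ be rational. One can list $(2m)^{O(\gamma^{-2}\log2D)}$ vectors $v\in\mathbb Q^m$ such that, for every $\|z\|\le1$, some listed $v$ satisfies

$$|v_j-z^TQ_jz|\le\gamma\quad\text{for all }j.$$

The time per vector is polynomial in the input length and $1/\gamma$.

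*Proof.* Append a coordinate on which all $Q_j$ vanish, so that we may assume $\|z\|=1$. Put $\eta=\gamma/4$. Enumerate all sums

$$H=\eta\sum_{l=1}^h\pm Q_{j_l},\qquad 0\le h\le16\gamma^{-2}\ln(D+1),$$

and let $\rho_H=\exp(H)/\operatorname{tr}\exp(H)$. For each $H$, list the vector $(\operatorname{tr}\rho_HQ_j)_j$, computed to accuracy $\gamma/2$ by a truncated Taylor series.

Fix $z$, and define $\Psi(H)=\ln\operatorname{tr}\exp(H)-z^THz$. Then $\Psi\ge0$ and $\Psi(0)=\ln(D+1)$. Suppose that for some $j$ and some sign $\sigma$,

$$\sigma\,(z^TQ_jz-\operatorname{tr}\rho_HQ_j)>\gamma/2 .$$

We use the Golden–Thompson inequality, $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp A\exp B)$ for symmetric $A,B$. Together with $\exp(\eta\sigma Q_j)\preceq(1+\eta^2)I+\eta\sigma Q_j$, it gives

$$\Psi(H+\eta\sigma Q_j)-\Psi(H)\le\eta\sigma(\operatorname{tr}\rho_HQ_j-z^TQ_jz)+\eta^2<-\gamma^2/16 .$$

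Starting from $H=0$, at most $16\gamma^{-2}\ln(D+1)$ such updates are possible. When none remains, the vector listed for $H$ has the required accuracy. □

We also use the Hoeffding inequality in Hilbert space [14, Theorem 3.5]. If $X_1,\dots,X_t$ are independent, have mean zero and satisfy $\|X_l\|\le C$, then

$$\Pr\Big\{\Big\|\frac1t\sum_{l=1}^tX_l\Big\|\ge a\Big\}\le2\exp\Big(-\frac{ta^2}{2C^2}\Big). \tag{6}$$

*Proof of Lemma 2.* Fix a decomposition as in the statement. Put $s=|\Lambda|$, and set $y_j=0$ for $j\notin\Lambda$. Note that $\|\pi_j\pi_i\|\le1/\nu$ for $i\ne j$.

*The dichotomy.* Suppose first that $\sum_i\|y_i\|\le\nu M/3$. Every $j\notin\Lambda$ then has $\|\pi_jy\|\le M/3+M/60$. An index $i$ with $\|y_i\|=M$ has $\|\pi_iy\|\ge2M/3-M/60$. Hence (a) holds.

Assume from now on that $\sum_i\|y_i\|>\nu M/3$, and define

$$\Lambda_+\doteq\{i:\|y_i\|\ge M/(6\theta)\}.$$

The indices outside $\Lambda_+$ contribute at most $kM/(6\theta)\le\nu M/6$ to the sum. Each index in $\Lambda_+$ contributes at most $M$. Therefore

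$$|\Lambda_+|\ge\lceil\nu/6\rceil. \tag{7}$$

*Sampling.* For every index $j$,

$$y_j=\pi_jy-\sum_{i\in\Lambda\setminus\{j\}}\pi_jy_i-\pi_jn. \tag{8}$$

Choose a perfect square $t=O(\theta^4\log m)$ with $t\ge28800\,\theta^4\ln(4m)$. Draw $i_1,\dots,i_t$ independently and uniformly from $\Lambda$. The random vector $s\,\mathbf 1[i_l\ne j]\,\pi_jy_{i_l}$ has norm at most $\theta M$, and its mean is the sum in (8).

Apply (6) to the centered vectors, with $C=2\theta M$ and $a=M/(60\theta)$. The failure probability is at most $1/(2m)$ for each $j$. Hence there is a sample for which the vectors

$$\hat y_j\doteq\pi_jy-\frac st\sum_{l:\,i_l\ne j}\pi_jy_{i_l}$$

satisfy $\|\hat y_j-y_j\|\le M/(30\theta)$ for all $j$, with the noise included. For this sample,

$$\|\hat y_j\|\le\frac M{30\theta}\quad(j\notin\Lambda),\qquad\|\hat y_j\|\ge\frac{4M}{30\theta}\quad(j\in\Lambda_+). \tag{9}$$

*Quadratic forms.* Choose a rational $R$ between $\max_j\|\pi_jy\|$ and twice that value. By (8), $\|\pi_jy\|\le3\theta M$, so $R\le6\theta M$. Define linear maps $\Phi_j:\mathbb R\times(\mathbb R^d)^t\to\mathbb R^d$ by

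$$\Phi_j(\lambda,u_1,\dots,u_t)=\frac12\Big[\frac\lambda R\,\pi_jy-\frac s{\theta\sqrt t}\sum_{l:\,i_l\ne j}\pi_j\pi_{i_l}u_l\Big],$$

omitting the first term if $R=0$. These maps are rational, and they depend only on the input, on $s$, and on $i_1,\dots,i_t$.

The first term in the bracket has norm at most $|\lambda|$. Since $s\le\theta\nu$, the second has norm at most $(\sum_l\|u_l\|^2)^{1/2}$. Thus $Q_j\doteq\Phi_j^T\Phi_j$ satisfies $0\preceq Q_j\preceq I$.

Now put $c=1/(13\theta M)$ and

$$z=2c\,\Big(R,\ \frac{\theta y_{i_1}}{\sqrt t},\ \dots,\ \frac{\theta y_{i_t}}{\sqrt t}\Big).$$

Then $\|z\|^2\le(12^2+2^2)/13^2<1$ and $\Phi_jz=c\,\hat y_j$. With $\gamma\doteq(390\,\theta^2)^{-2}$, the inequalities (9) become

$$z^TQ_jz\le\gamma\quad(j\notin\Lambda),\qquad z^TQ_jz\ge16\gamma\quad(j\in\Lambda_+).$$

By Lemma 3, some listed vector $v$ has $v_j\le2\gamma$ outside $\Lambda$ and $v_j\ge15\gamma$ on $\Lambda_+$. By (7), its $\lceil\nu/6\rceil$ largest entries all have indices in $\Lambda$.

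*Enumeration.* To construct $\mathcal Z$, try every $s\le k$ and every sequence of $t$ indices. For each choice, form the matrices $Q_j$ and run Lemma 3. From each resulting vector, record the indices of its $\lceil\nu/6\rceil$ largest entries, if there are that many. The argument above shows that (b) holds whenever (a) fails.

Here $D=1+td$ and $\theta\le m$, so $\log2D=O(\ell)$. The number of recorded sets is at most

$$k\,m^t\,(2m)^{O(\theta^8\ell)}=m^{O(\theta^8\ell)},$$

and the time bound follows in the same way. □

## 5. LOWER BOUNDS

The regular simplex is the standard extremal example for incoherence [5]. If we tensor it with a suitable space, $q$ incoherent subspaces can together impose an arbitrary system of linear equations on the others.

**Theorem 2.** Let $T_1,\dots,T_p$ be arbitrary nonzero subspaces with rational bases, let $b\in\sum_jT_j$ be rational, and let $q\ge2$ be an integer. In time polynomial in $q$ and the input length, one can construct subspaces $U_1,\dots,U_q,V_1,\dots,V_p$ of incoherence exactly $1/q$, and a vector $y$, such that for all $I\subseteq[q]$ and $J\subseteq[p]$,

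$$y\in\sum_{i\in I}U_i+\sum_{j\in J}V_j\quad\Longleftrightarrow\quad I=[q]\ \text{ and }\ b\in\sum_{j\in J}T_j. \tag{10}$$

Each new subspace has dimension at most $1+\sum_j\dim T_j$.

*Proof.* Let $B_j$ be the basis matrix of $T_j$. Form the orthogonal sum $E=\mathbb R\oplus E_1\oplus\dots\oplus E_p$ with $E_j=\mathbb R^{\dim T_j}$. Put $f=(1,0,\dots,0)\in E$ and

$$W=\Big\{(\lambda,\xi_1,\dots,\xi_p)\in E:\ \sum_jB_j\xi_j=\lambda b\Big\}.$$

The space $W$ is nonzero because $b\in\sum_jT_j$.

Let $\sigma_0,\dots,\sigma_q$ be the columns of $I_{q+1}-\frac1{q+1}\mathbf 1\mathbf 1^T$. The cosine between any two of them is $-1/q$. Up to scale, their only linear relation is $\sum_i\sigma_i=0$. Define

$$U_i=\sigma_i\otimes W,\qquad V_j=\sigma_0\otimes E_j,\qquad y=\sigma_0\otimes f .$$

The $V_j$ are mutually orthogonal. Every other pair has incoherence at most $1/q$, with equality for two of the $U_i$.

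A decomposition on the left of (10) has the form

$$\sigma_0\otimes(\xi-f)+\sum_{i=1}^q\sigma_i\otimes w_i=0,$$

where $\xi\in\sum_{j\in J}E_j$, $w_i\in W$, and $w_i=0$ for $i\notin I$. This equation holds exactly when $w_1=\dots=w_q=\xi-f$. The first coordinate of $\xi-f$ is $-1$, so necessarily $I=[q]$. Finally, $\xi-f\in W$ means $\sum_{j\in J}B_j\xi_j=-b$. Such a $\xi$ exists if and only if $b\in\sum_{j\in J}T_j$. □

If equal dimensions are desired, enlarge each subspace by new orthogonal coordinates of its own. This changes neither the incoherence nor (10).

Our first consequence requires no complexity assumption.

**Theorem 3.** For all integers $q\ge2$ and $p\ge\kappa\ge1$, there are $m=q+p$ subspaces of dimension at most $p+1$ and incoherence $\mu=1/q$, and a signal having at least $\binom p\kappa$ exact supports of size $k=1/\mu+\kappa$.

*Proof.* Let $T_j$ be spanned by $(1,j,\dots,j^{\kappa-1})^T$, and let $b=(1,0,\dots,0)^T$. Any $\kappa$ of these $p+1$ Vandermonde vectors are independent. So $b$ lies in the sum of any $\kappa$ of the $T_j$, and in the sum of no fewer. By (10), for each $J$ of size $\kappa$, the signal $y$ lies in the sum of all the $U_i$ and the $V_j$, $j\in J$, and none of these can be omitted. □

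For $q\le p$ and $\kappa=p^{o(1)}$, this gives at least $(m/2\kappa)^\kappa=m^{(1-o(1))\kappa}$ supports. Taking $\kappa$ to be a sufficiently large power of $\log p$ shows that no listing algorithm can lower the coefficient of $\kappa$ below one, even with a larger quasi-polynomial factor.

We now consider the decision problem: does $y$ lie in the sum of at most $k$ of the subspaces? The Strong Exponential Time Hypothesis (SETH) [15] asserts that for each $\varepsilon>0$ there is a $w$ such that $w$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$.

**Theorem 4.** Allow subspaces of arbitrary dimension.

(i) For every fixed $\gamma>0$, the decision problem is NP-hard on inputs with $k\le1/\mu+\mu^{-\gamma}$. So is deciding whether the spark is at most $k$.

(ii) Fix $0<\delta<1$ and $c\ge1$. Suppose the decision problem can be solved in time $O\big(m^{(1-\delta)\kappa}\,2^{(\log L)^c}\big)$ on all inputs with $k\le(1+\delta)/\mu$. Then satisfiability of CNF formulas with $N$ variables and polynomially many clauses can be decided in time $2^{(1-\delta)N+o(N)}$. In particular, SETH is false.

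*Proof.* We use the grouping of variables from [16]. Take a formula with no empty clause. Split its variables into $\kappa=\lceil N/h\rceil$ groups of size $h$, adding dummy variables if necessary. Introduce one coordinate for each group and one for each clause, and let $b$ be the all-ones vector.

For each group $g$ and each assignment $a$ to that group, let $T_{g,a}$ be spanned by the coordinate of $g$ and the coordinates of the clauses that $a$ satisfies. There are $p=\kappa2^h$ such subspaces, and $b$ lies in their sum.

A sum of at most $\kappa$ of them contains $b$ exactly when it uses one assignment from each group and these assignments satisfy every clause. Apply Theorem 2 and set $k=q+\kappa$. The resulting instance has $\mu=1/q$ and excess $\kappa$, and its answer is yes exactly when the formula is satisfiable.

For (i), take $h=1$ and $q=\max\{2,\lceil N^{1/\gamma}\rceil\}$, assuming as we may that $1/\gamma$ is an integer. The reduction is polynomial, and $\kappa=N\le\mu^{-\gamma}$.

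For the spark, it is NP-hard to decide whether a rational matrix $B$ with $p$ columns has a nonzero null vector with at most $\kappa\le p$ nonzero entries [17]. We may assume $\ker B\ne0$. In the construction of Theorem 2, use instead

$$U_i=\sigma_i\otimes\ker B,\qquad V_j=\sigma_0\otimes(\text{the $j$th coordinate axis}).$$

The incoherence is again $1/q$. A nontrivial dependence has $w_1=\dots=w_q=\xi\in\ker B\setminus\{0\}$, so the spark equals $q+\operatorname{spark}(B)$. Take $k=q+\kappa$ and $q=\max\{2,\lceil\kappa^{1/\gamma}\rceil\}$.

For (ii), take $h=\lceil N^{1/(2c)}\rceil$ and $q=p$. Then $k\mu=1+2^{-h}\le1+\delta$ for large $N$. The instance is built in time $2^{O(h)}$, so $(\log L)^c=O(\sqrt N)$. Since $m=2\kappa2^h$ and $\kappa\log\kappa=o(N)$, we have

$$m^\kappa=(2\kappa)^\kappa\,2^{h\kappa}=2^{N+o(N)}.$$

The assumed algorithm therefore decides the formula in time $2^{(1-\delta)N+o(N)}$. □

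## 6. CONCLUSION

For subspaces of unrestricted dimension, we have identified the leading term in the worst-case exponent of separation. About $1/\mu$ of the active subspaces can be found by quasi-polynomial branching, and the remaining $k-1/\mu$ require essentially exhaustive search. The lower bound is unconditional for listing and relies on SETH for deciding. Separation and verification of the spark both pass from quasi-polynomial time to NP-hardness at $k=(1+o(1))/\mu$, about twice the bound (2).

The lower bounds use subspaces whose dimension grows with the instance. We do not claim that (4) is optimal for bounded dimension, or that its quasi-polynomial factor is optimal. The constants in BSP are large, and we have not tested it numerically.
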